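# Every Marginally Recoverable Family Is Latent Gaussian: Representation, Rigidity, and Optimal Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginally recoverable families were proposed as a common framework for graphical models of continuous, count and binary data. Their defining property is that deleting a variable deletes the corresponding entries of the parameters $(\boldsymbol\mu,\boldsymbol\Sigma)$. This paper determines all such families, assuming only that the bivariate laws are continuous in the parameters. Each is a mixture of families obtained by passing independent Gaussian vectors through coordinatewise channels. The covariances of these vectors are entrywise powers of the correlation matrix, and no power can be omitted. The classification has two consequences. First, the zeros of $\boldsymbol\Sigma^{-1}$ always give conditional independences among the observed variables only when the family is a recoded Gaussian graphical model. Second, every family in which uncorrelated blocks are independent has dimension-free Gaussian concentration. Under a smoothness condition on pairs alone, a precision matrix with $d$ nonzero entries per column can then be estimated with entrywise error of order $\sqrt{\log p/n}+d\log p/n$. This rate is minimax optimal for the Poisson log-normal model.

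## 1. Introduction

The law of any subset of the variables in a Gaussian model can be read from a submatrix of the covariance. Huang et al. (2025) took this property as the definition of a *marginally recoverable family* and used it to estimate networks without high-dimensional integration. Their examples include the multivariate $t$, the Gaussian copula (Liu et al., 2009), the Poisson log-normal (PLN) model, and the binary model of Fan et al. (2017). They left the search for further members to future work. *Each of these examples is built from one latent Gaussian vector, although the definition mentions neither latent variables nor normality.*

Closure under marginalization is a long-standing design goal for multivariate models (Joe, 1997), and several related characterizations are known. Schoenberg (1942) found the covariance functions that are valid on spheres of every dimension. Kano (1994) showed that consistent elliptical families are Gaussian scale mixtures. The result closest to ours is that of Kallenberg (1995), who represented rotation-invariant linear random functionals on tensor powers of a Hilbert space by multiple Wiener–Itô integrals. *These theorems concern second moments, elliptical laws or linear functionals, whereas a model for counts specifies a full joint law with no linear structure.*

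The missing description also has a statistical cost. Conditions on pairs control the entries of a covariance estimator one at a time. The resulting guarantees require irrepresentability and at least order $d^2\theta_{\min}^{-2}\log p$ samples, where $\theta_{\min}$ is the weakest edge (Xiao et al., 2022; Huang et al., 2025). For Gaussian data, order $(\theta_{\min}^{-2}+d\theta_{\min}^{-1})\log p$ samples suffice (Ren et al., 2015). *The sharper analysis needs joint concentration of many coordinates, which bivariate conditions do not evidently provide.*

This paper makes three contributions.

1) **Representation.** We classify all marginally recoverable families (Theorem 2.5). This is a converse to the hierarchical construction of Huang et al. (2025, Proposition 2.3), and it extends Schoenberg's theorem from covariances to entire distributions.

2) **Rigidity.** We identify the members that are graphical models for the observed variables (Theorem 2.7). No nontrivial family for count, binary or zero-inflated data is among them.

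3) **Estimation.** We prove a concentration inequality for every family in which uncorrelated blocks are independent (Theorem 4.1). It yields a pairwise estimator that attains the Gaussian minimax rate (Theorem 4.2).

The representation proof begins by letting the dimension grow, as in classical de Finetti-type arguments (Diaconis & Freedman, 1987). It then decomposes Gaussian polynomials into asymptotically normal ones. That idea appears in De & Servedio (2014), De et al. (2017) and Herry et al. (2024). Here the decomposition must serve all correlation matrices at once and apply to arbitrary channels. Kallenberg's theorem may offer another route, but we do not use it.

## 2. Structure of Marginally Recoverable Families

We write $(\boldsymbol\mu,\boldsymbol\Sigma)$ as $(\mathbf t,\mathbf R)$. The node parameters $t_j=(\mu_j,\sigma_{jj})$ lie in a fixed set $T\subset\mathbb R\times(0,\infty)$, and $\mathbf R$ is the correlation matrix of $\boldsymbol\Sigma$. It may be singular. The $k$-th entrywise power $\mathbf R^{\circ k}$ is again a correlation matrix. When $\boldsymbol\Sigma$ is invertible, $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}$.

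**Definition 2.1** (Marginally recoverable family). Let $H_p(\mathbf t,\mathbf R)$ be a law on $\mathbb R^p$ for every $p\ge1$, every $\mathbf t\in T^p$ and every $p\times p$ correlation matrix $\mathbf R$. The family $H$ is *marginally recoverable* if:

- (M1) $\mathbf Y\sim H_p(\mathbf t,\mathbf R)$ implies $\mathbf Y_J\sim H_q(\mathbf t_J,\mathbf R_{JJ})$ for all $J=\{j_1<\dots<j_q\}$.
- (M2) $H_2(t_1,t_2,r)$ is weakly continuous on $T^2\times[-1,1]$.

It is *homogeneous* if the blocks of $\mathbf Y$ are independent whenever $\mathbf R$ is block diagonal.

*Remark* 2.2. Huang et al. (2025) require all marginals to stay in the family and impose (M1) for $q\le2$. Their method also needs $H_2$ to determine its parameters. In that case their definition is equivalent to (M1), because the parameter of $\mathbf Y_J$ can be read from its pairs. Our only addition is (M2).

**Example 2.3** (Count and binary data). Let $\mathbf X\sim N_p(\boldsymbol\mu,\boldsymbol\Sigma)$. The PLN family has $\mathbf Y\mid\mathbf X\sim\prod_j\mathrm{Poisson}(Se^{X_j})$ for a known constant $S>0$. The binary family has $Y_j=1\{X_j>0\}$ and $T=\mathbb R\times\{1\}$. Both are homogeneous.

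**Example 2.4** (Entrywise powers). For every $k\ge1$, the family $N_p(\boldsymbol\mu,\boldsymbol\Sigma^{\circ k})$ is marginally recoverable and homogeneous.

These two constructions, together with mixing, generate the whole class. Given $\mathbf R$, take independent vectors
$$\mathbf Z^{(k,l)}\sim N_p(\mathbf 0,\mathbf R^{\circ k}),\qquad k,l\ge1.$$
We call $\mathbf Z^{(k,l)}$ a *layer of order* $k$. Put $W_j=(Z_j^{(k,l)})_{k,l}$. Each $W_j$ has the standard Gaussian product law on $\Omega=\mathbb R^{\mathbb N\times\mathbb N}$.

A Markov kernel $Q$ from $T\times[0,1]\times\Omega$ to $\mathbb R$ *generates* $H$ if, for all $p$, $\mathbf t$ and $\mathbf R$, the model
$$\mathbf Y\mid\alpha,W\ \sim\ \prod_{j=1}^pQ(t_j,\alpha,W_j),\qquad \alpha\sim U[0,1]\text{ independent of }W,\tag{1}$$
gives $\mathbf Y\sim H_p(\mathbf t,\mathbf R)$. We call $Q$ *continuous* if the random measure $Q(t,\alpha,W_1)$ is continuous in probability as a function of $t$.

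**Theorem 2.5** (Representation). *A family is marginally recoverable if and only if it is generated by a continuous kernel. The kernel can be chosen free of $\alpha$ if and only if the family is homogeneous.*

A single kernel serves every dimension and every parameter value. No density, moment or identifiability assumption is made. The list of layers cannot be shortened by dropping an order.

**Proposition 2.6.** *For each $k\ge1$, no kernel that ignores the layers of order $k$ generates the family $N_p(\boldsymbol\mu,\boldsymbol\Sigma^{\circ k})$.*

We next ask when $\boldsymbol\Theta$ describes the observed variables themselves. Call $H$ *Markov* if, for all $p$ and all parameters with $\boldsymbol\Sigma$ invertible, $\mathbf Y_A$ and $\mathbf Y_B$ are independent given $\mathbf Y_C$ whenever $C$ separates $A$ from $B$ in the graph of $\boldsymbol\Theta$. The set $C$ may be empty.

**Theorem 2.7** (Rigidity). *A marginally recoverable family is Markov if and only if, for some $m\in\{0,1,\dots,\infty\}$, it is generated by a kernel with the following two properties.*

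*(i) The kernel depends only on $t_j$ and $Z_j=(Z_j^{(1,l)})_{l\le m}$.*

*(ii) There are measurable maps $g_t$ with $Z_j=g_{t_j}(Y_j)$ almost surely.*

Thus the data consist of $m$ independent Gaussian graphical samples, recoded one coordinate at a time and possibly supplemented with uninformative noise. The Gaussian copula is the case in which $m=1$ and $g_t$ is strictly monotone.

**Corollary 2.8.** *If a marginally recoverable family is Markov and some $H_1(t)$ has an atom, then its coordinates are independent at every parameter value.*

Indeed, an atom of $Y_j$ produces an atom of $g_{t_j}(Y_j)$, which forces $m=0$.

## 3. Efficient Estimation

Let $H$ be homogeneous and let $\mathbf Y_1,\dots,\mathbf Y_n$ be independent draws from $H_p(\boldsymbol\mu,\boldsymbol\Sigma)$. Both parameters are unknown. Fix $K>1$ and put
$$T_K=\{(\mu,v)\in T:\ |\mu|\le K,\ 1/K\le v\le K\}.$$
The estimator does not use the kernel $Q$. It needs only a smooth way to recover the parameters of a pair from bounded moments.

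**Condition 3.1** (Smooth pairwise inversion). *There are a measurable map $\phi:\mathbb R\to[-1,1]^q$ and infinitely differentiable functions $\Psi_1,\Psi_2$, defined on whole Euclidean spaces, such that*
$$\sigma_{11}=\Psi_1(\mathbf m_1),\qquad\sigma_{12}=\Psi_2(\mathbf m_1,\mathbf m_2,\mathbf V_{12})$$
*whenever $t_1,t_2\in T_K$ and $|r|\le1-K^{-2}$. Here $\mathbf m_j=\mathbb E\phi(Y_j)$ and $\mathbf V_{jk}=\mathrm{Cov}(\phi(Y_j),\phi(Y_k))$.*

**Proposition 3.2.** *Condition 3.1 holds for the PLN family with $\phi(y)=(1\{y=0\},1\{y=1\})$, and for the binary family with $\phi(y)=1\{y=1\}$.*

We normalize $\Psi_2$ in two ways. By homogeneity, $r=0$ gives $\mathbf V_{12}=0$, so we may subtract $\Psi_2(\mathbf m,\mathbf m',0)$ and assume that it vanishes identically. By Lemma A.1, we may also average $\Psi_2(\mathbf m,\mathbf m',\mathbf V)$ with $\Psi_2(\mathbf m',\mathbf m,\mathbf V^\top)$.

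Let $\widehat{\boldsymbol\Sigma}$ be the symmetric matrix obtained by inserting sample means and sample covariances, with divisor $n$, into $\Psi_1$ and $\Psi_2$. We apply the linear programs of Cai et al. (2011) and a bias correction of the type used by Janková & van de Geer (2015):
$$\tilde{\boldsymbol\theta}_j\in\arg\min\big\{\|\boldsymbol\theta\|_1:\|\widehat{\boldsymbol\Sigma}\boldsymbol\theta-\mathbf e_j\|_\infty\le\tau\big\},\qquad
\widehat{\boldsymbol\Theta}=\widetilde{\boldsymbol\Theta}+\widetilde{\boldsymbol\Theta}^\top-\widetilde{\boldsymbol\Theta}^\top\widehat{\boldsymbol\Sigma}\widetilde{\boldsymbol\Theta}.\tag{2}$$
Here $\widetilde{\boldsymbol\Theta}$ has columns $\tilde{\boldsymbol\theta}_j$, and $\|\cdot\|_\infty$ is the largest absolute entry. The matrix $\widehat{\boldsymbol\Sigma}$ need not be positive semi-definite.

## 4. Theoretical Properties

The representation supplies the joint concentration needed to analyze (2).

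**Theorem 4.1** (Universal concentration). *Let $H$ be marginally recoverable and homogeneous. Let $\mathbf Y\sim H_p(\mathbf t,\mathbf R)$ and $\lambda=\lambda_{\max}(\mathbf R)$. For measurable $f_j\ge0$,*
$$\mathbb E\prod_jf_j(Y_j)\le\prod_j\big(\mathbb Ef_j(Y_j)^\lambda\big)^{1/\lambda}.\tag{3}$$
*For measurable $f_j$ with $|f_j|\le1$ and all $\mathbf u\in\mathbb R^p$,*
$$\mathbb E\exp\Big\{\sum_ju_j\big(f_j(Y_j)-\mathbb Ef_j(Y_j)\big)\Big\}\le e^{\lambda\|\mathbf u\|_2^2/2}.\tag{4}$$

For Gaussian vectors, (3) is due to Chen et al. (2015). Barber & Kolar (2018) used a bound like (4) for Gaussian signs to analyze rank-based estimators. Theorem 4.1 shows that these inequalities follow from Definition 2.1 alone, with the same constants for every homogeneous family.

Let $\mathcal G(K,d)$ be the set of parameters for which all $t_j\in T_K$, the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/K,K]$, and each column of $\boldsymbol\Theta$ has at most $d$ nonzero entries.

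**Theorem 4.2** (Rate of convergence and sign recovery). *Let $H$ be marginally recoverable and homogeneous, and assume Condition 3.1. For each $\eta>0$ there are constants $C_0,C_1,C_2$, depending only on $\eta,K,q,\Psi_1,\Psi_2$, with the following property. If $p\ge2$, $n\ge C_1d\log p$ and $\tau=C_0\sqrt{\log p/n}$, then at every point of $\mathcal G(K,d)$, with probability at least $1-p^{-\eta}$,*
$$\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|_\infty\le\zeta_n:=C_2\Big(\sqrt{\frac{\log p}{n}}+\frac{d\log p}{n}\Big).\tag{5}$$
*On this event, thresholding $\widehat{\boldsymbol\Theta}$ at $\zeta_n$ recovers the graph and all edge signs, provided that $\theta_{\min}>2\zeta_n$.*

Hence order $(\theta_{\min}^{-2}+d\theta_{\min}^{-1})\log p$ samples suffice, without irrepresentability.

**Corollary 4.3** (Minimax optimality). *For the PLN family, the rate in (5) is minimax optimal over $\mathcal G(K,d)$ when $3\le d\le cn/\log p$ for a small constant $c$, and $p\ge d^\nu$ for a fixed $\nu>2$.*

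To see this, we use Theorem 5 of Ren et al. (2015). In this range, every estimator based on $n$ draws from $N_p(\mathbf 0,\boldsymbol\Sigma)$ incurs, at some $\boldsymbol\Theta$ in the class, an entrywise error of the order in (5) with probability bounded away from zero. A PLN sample can be simulated from a Gaussian sample without knowing $\boldsymbol\Theta$, so the same lower bound applies to it.

## 5. Discussion

Theorem 2.5 completes the search for marginally recoverable families with continuous bivariate laws. A modeler may choose the channel, a shared mixing variable, and the number of Gaussian layers of each order. There is no other freedom. Theorem 2.7 shows that passing to discrete data must sacrifice the Markov property of the observed variables. Theorem 4.2 shows that it need not sacrifice the Gaussian estimation rate.

The results have two limits. The classification uses the requirement that every correlation matrix be admissible, so it does not cover families on smaller domains, such as common-shock Poisson models. The estimation theorem treats one homogeneous population. It does not address unlabeled mixtures with a different network in each component.

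# A. Theoretical Results and Proofs

## A.1. Proofs for Theorem 2.5

We first show that $H$ is a mixture of limits of families that use only first-order layers. We then identify these limits. The higher-order layers appear in the second step.

### A.1.1. Notation

Let $\bar{\mathbb R}=[-\infty,\infty]$, and let $\mathcal D=\{f^1,f^2,\dots\}$ be dense in the unit ball of $C(\bar{\mathbb R})$. Products of functions in $\mathcal D$ determine laws and weak convergence on $\bar{\mathbb R}^p$. Write $Qf=\int f\,dQ$.

For a standard probability space $E$, let $\mathcal K(E)$ be the space of kernels from $E$ to $\bar{\mathbb R}$, modulo null sets. It is complete and separable under the metric $(\sum_i2^{-i}\|Qf^i-Q'f^i\|_2^2)^{1/2}$. We use two elementary facts.

**(F1)** The law $\mathbb E\bigotimes_jQ_j(W_j)$ is jointly continuous in $Q_1,\dots,Q_p\in\mathcal K(\Omega)$ and $\mathbf R$. Indeed, for $|F_j|\le1$, the quantity $\mathbb E\prod_jF_j(W_j)$ is Lipschitz in each $F_j\in L^2$, uniformly in $\mathbf R$. It is continuous in $\mathbf R$ when the $F_j$ are continuous functions of finitely many coordinates, and such functions are dense. The same holds with $\alpha$ included.

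**(F2)** A Borel map from a metric space into $\mathcal K(E)$ has a jointly measurable version. Approximate it uniformly within $2^{-n}$ by countably valued Borel maps, and take the pointwise limit wherever it exists.

For a standard Gaussian sequence $Z\in\mathbb R^{\mathbb N}$, let $I_k(x)$ be the multiple integral of a symmetric tensor $x\in(\ell^2)^{\otimes k}$. Let $\Pi_k$ be the projection onto the $k$-th Wiener chaos, and let $U_\rho=\sum_k\rho^k\Pi_k$ be the Ornstein–Uhlenbeck operator. The following results are proved in Nourdin & Peccati (2012, Chapters 2, 5 and 6).

**(W1)** On the sum of the chaoses of order at most $k$, all $L^s$ norms with $2\le s<\infty$ are equivalent. A product of elements of orders at most $l$ and $l'$ has order at most $l+l'$. Moreover, $\mathbb E[I_k(x)I_l(a)I_{k-l}(b)]=k!\langle x,a\otimes b\rangle$.

**(W2)** (Nualart & Peccati, 2005.) Suppose that $\mathbb EI_k(x_n)^2\to1$ and that the contractions $x_n\otimes_lx_n$ tend to zero in norm for $0<l<k$. Then $I_k(x_n)$ converges in law to $N(0,1)$.

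**(W3)** (Peccati & Tudor, 2005.) A vector of multiple integrals of fixed orders is asymptotically jointly normal if its covariance matrix converges and each coordinate is asymptotically normal.

Fix a countable dense set $T_0\subset T$. Let $\mathcal A$ be the set of triples $(p,\mathbf t,\mathbf R)$ with $\mathbf t\in T_0^p$ and $\mathbf R$ rational and positive definite. Let $\mathcal X$ be the space of all assignments of a law on $\bar{\mathbb R}^p$ to each triple in $\mathcal A$. With the product topology, $\mathcal X$ is compact and metrizable.

By (F1), model (1) without $\alpha$ defines a continuous map
$$\Lambda:\mathcal K(\Omega)^{T_0}\to\mathcal X.$$
Let $\mathcal C$ be the closure of the image under $\Lambda$ of the kernels that use only first-order layers.

### A.1.2. Lemmas

Let $H$ be marginally recoverable, and put $c_f(t,t',r)=\int f(y_1)f(y_2)\,dH_2(t,t',r)$.

**Lemma A.1.** *Property (M1) holds for distinct indices in any order, and every $H_p$ is weakly continuous in $(\mathbf t,\mathbf R)$.*

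*Proof.* Take two parameters $(\mathbf t,\mathbf R)$ and $(\mathbf t',\mathbf R')$, a permutation $\pi$, and $f_1,\dots,f_p\in\mathcal D$. Let $v_j$ and $v_j'$ be the columns of $\mathbf R^{1/2}$ and $\mathbf R'^{1/2}$.

Draw one vector from the family with $2p$ consecutive groups of $N$ coordinates. Label the groups
$$(t_1,v_1),\dots,(t_p,v_p),\ (t'_{\pi(1)},v'_{\pi(1)}),\dots,(t'_{\pi(p)},v'_{\pi(p)}).$$
The labels give the node parameters, and the correlations are the inner products of the unit vectors.

Let $A_j$ and $A_j'$ be the averages of $f_j$ over the unprimed and primed groups with index $j$. By (M1), as $N\to\infty$,
$$\mathbb E(A_j-A_j')^2\to\delta_j^2:=c_{f_j}(t_j,t_j,1)+c_{f_j}(t_j',t_j',1)-2c_{f_j}(t_j,t_j',\langle v_j,v_j'\rangle).$$
Also by (M1), $\mathbb E\prod_jA_j$ is the integral of $\bigotimes_jf_j$ under $H_p(\mathbf t,\mathbf R)$. Likewise $\mathbb E\prod_jA_j'$ is the integral of $\bigotimes_jf_{\pi(j)}$ under $H_p(\mathbf t'_\pi,\mathbf R'_{\pi\pi})$. These two integrals therefore differ by at most $\sum_j\delta_j$.

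Equal parameters give $\delta_j=0$, which proves the first claim. Taking $\pi$ to be the identity and letting $(\mathbf t',\mathbf R')\to(\mathbf t,\mathbf R)$ proves the second, by (M2). ∎

**Lemma A.2.** *There is a probability measure $\nu$ on $\mathcal C$ such that $H=\int h\,\nu(dh)$ on $\mathcal A$.*

*Proof.* Take finite sets $T_N\uparrow T_0$. Choose a Borel map $v_N$ from $\mathbb R^N$ into a finite subset $V_N$ of the unit sphere, with $\|v_N(z)-z/\|z\|\|\le1/N$ for $z\ne0$. For $z\in\mathbb R^{\mathbb N}$, apply $v_N$ to the first $N$ coordinates.

Draw one vector $Y^*$ from the family, indexed by $(t,v,l)\in T_N\times V_N\times\{1,\dots,N\}$, with node parameters $t$ and correlations $\langle v,v'\rangle$. Define the random first-order kernel
$$Q_{N,t}(z)=\frac1N\sum_{l=1}^N\delta_{Y^*_{t,v_N(z),l}}\qquad(t\in T_N),$$
and put $Q_{N,t}=\delta_0$ for other $t$. Let $\nu_N$ be the law of $\Lambda(Q_N)\in\mathcal C$.

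Fix $(p,\mathbf t,\mathbf R)\in\mathcal A$. For large $N$, the mean of $\nu_N$ at this triple is the law of
$$\big(Y^*_{t_j,v_N(Z_j),L_j}\big)_{j\le p}.$$
Here $Z_j=(Z_j^{(1,l)})_l$, the $L_j$ are independent uniform indices, and $Z$, $L$ and $Y^*$ are independent.

The $L_j$ are distinct with probability at least $1-p^2/N$. On this event, Lemma A.1 shows that the conditional law given $(Z,L)$ is $H_p(\mathbf t,\mathbf R_N)$, where $\mathbf R_N$ is the Gram matrix of the $v_N(Z_j)$. The law of large numbers gives $\mathbf R_N\to\mathbf R$ almost surely. By Lemma A.1, the means of $\nu_N$ converge to $H$. Since $\mathcal C$ is compact, $(\nu_N)$ has a weak limit point $\nu$, and it has the required mean. ∎

**Lemma A.3** (Identification of limits). *Every point of $\mathcal C$ lies in the image of $\Lambda$.*

*Proof.* Let $Q_n=(Q_{n,t})_{t\in T_0}$ be first-order kernels with $\Lambda(Q_n)\to h$. Fix a free ultrafilter on $\mathbb N$. In this proof, $\lim$ denotes the limit along it.

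Let $\mathbb L$ be the Hilbert ultrapower of $L^2(\mathbb R^{\mathbb N})$. Its elements are norm-bounded sequences $X=(X_n)$, with inner product $\lim\mathbb EX_nX_n'$, modulo elements of norm zero. The operators $\Pi_k$ and $U_\rho$ act termwise. Put $\mathbb L_k=\Pi_k\mathbb L$ and $\mathbb L_{\le k}=\bigoplus_{l\le k}\mathbb L_l$. We always represent their elements by sequences in the corresponding chaoses. By (W1), termwise multiplication is a continuous bilinear map $\mathbb L_{\le l}\times\mathbb L_{\le l'}\to\mathbb L_{\le l+l'}$.

*Step 1: primitive elements generate all chaoses.* For $k\ge1$, call $X\in\mathbb L_k$ *primitive of order* $k$ if
$$\langle X,AB\rangle=0\quad\text{for all }A\in\mathbb L_l,\ B\in\mathbb L_{k-l},\ 0<l<k.$$
Let $\mathbb P_k$ be the span of the constants and all products of primitives whose orders sum to at most $k$. We show by induction that $\mathbb P_k$ is dense in $\mathbb L_{\le k}$. The case $k=0$ is clear.

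By definition, the primitives of order $k$ and the elements $\Pi_k(AB)$, with $A,B$ as above, span a dense subspace of $\mathbb L_k$. The induction hypothesis and continuity of multiplication give $AB\in\overline{\mathbb P_k}$. Also $AB-\Pi_k(AB)\in\mathbb L_{\le k-1}=\overline{\mathbb P_{k-1}}$. Hence $\Pi_k(AB)\in\overline{\mathbb P_k}$, which completes the induction.

For $t\in T_0$ and $f\in\mathcal D$, put $F^{t,f}=(Q_{n,t}f)_n\in\mathbb L$. Countably many primitives suffice to approximate all the elements $\Pi_kF^{t,f}$ by polynomials. Orthonormalize them within each order, and call the result $G^{(k,l)}$, $(k,l)\in\mathcal J\subset\mathbb N^2$, where $k$ is the order. Their representatives define maps $G_n:\mathbb R^{\mathbb N}\to\mathbb R^{\mathcal J}$.

*Step 2: primitives become independent layers.* Write one of the chosen primitives as $(I_k(x_n))_n$. For $0<l<k$, view $x_n$ as a Hilbert–Schmidt operator $M_n$ between symmetric tensors of orders $l$ and $k-l$. Choose symmetric unit tensors $a_n,b_n$ with $\langle x_n,a_n\otimes b_n\rangle=\|M_n\|_{\rm op}$. Primitivity and (W1) give $\lim\|M_n\|_{\rm op}=0$. Therefore
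$$\lim\|x_n\otimes_lx_n\|=\lim\|M_nM_n^*\|_{\rm HS}\le\lim\|M_n\|_{\rm op}\|x_n\|=0.$$

Fix any $\mathbf R$, and put $Z_j=(Z_j^{(1,l)})_l$. Each $G_n^{(k,l)}(Z_j)$ belongs to the $k$-th chaos of the Gaussian space spanned by $Z_1,\dots,Z_p$. By Mehler's formula,
$$\lim\mathbb E\,G_n^{(k,l)}(Z_i)\,G_n^{(k',l')}(Z_j)=R_{ij}^k\,1\{(k,l)=(k',l')\}.$$
Thus (W2) and (W3) give
$$(G_n(Z_1),\dots,G_n(Z_p))\ \longrightarrow\ (W_1,\dots,W_p)\text{ restricted to }\mathcal J\tag{6}$$
in finite-dimensional distributions. These theorems apply along the ultrafilter because finitely many bounded numerical sequences converge to their ultralimits along a common subsequence. By (W1), (6) also holds for continuous test functions of polynomial growth.

*Step 3: the limiting kernel.* By (6), the map $P\mapsto(P(G_n))_n$ on polynomials extends to a linear isometry
$$\iota:L^2(\mathbb R^{\mathcal J})\to\mathbb L.$$
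If $g$ is bounded, continuous and depends on finitely many coordinates, then $\iota g=(g(G_n))_n$. This holds because $\lim\mathbb E(g-P)^2(G_n)=\|g-P\|_2^2$ for every polynomial $P$.

The range of $\iota$ is closed. It lies in the closed sum of the $\mathbb L_k$ and contains every $\Pi_kF^{t,f}$. Hence the projection of $F^{t,f}$ onto it is $\iota\iota^*F^{t,f}=\sum_k\Pi_kF^{t,f}$, and the remainder is orthogonal to every $\mathbb L_k$. On the orthogonal complement of $\mathbb L_{\le k}$, the operator $U_\rho$ has norm at most $\rho^{k+1}$. It follows that
$$U_\rho F^{t,f}=U_\rho\,\iota\iota^*F^{t,f}\qquad(0<\rho<1).\tag{7}$$

For $t\in T_0$, draw $Y_n\mid Z\sim Q_{n,t}(Z)$. The laws of $(G_n(Z),Y_n)$ are tight on $\mathbb R^{\mathcal J}\times\bar{\mathbb R}$, so they have a limit along the ultrafilter. Its first marginal is standard Gaussian. Let $Q_t$ be the conditional law of the second coordinate given the first. For $g$ as above,
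$$\langle F^{t,f},\iota g\rangle=\lim\mathbb E f(Y_n)g(G_n(Z))=\mathbb E[(Q_tf)\,g].$$
Consequently,
$$\iota^*F^{t,f}=Q_tf.\tag{8}$$
We regard $Q_t$ as a kernel on $\Omega$ that ignores the coordinates outside $\mathcal J$.

*Step 4: the joint laws agree.* Fix $(p,\mathbf t,\mathbf R)\in\mathcal A$. Since $\mathbf R$ is positive definite, $\mathbf R=\rho^2\mathbf R'+(1-\rho^2)\mathbf I$ for some $\rho\in(0,1)$ and some correlation matrix $\mathbf R'$. Write $Z_j=\rho Z_j'+\sqrt{1-\rho^2}\,\varepsilon_j$ with independent noises $\varepsilon_j$. Conditioning on $Z'$ and telescoping shows that, for $|a_j|,|b_j|\le1$,
$$\Big|\mathbb E\prod_ja_j(Z_j)-\mathbb E\prod_jb_j(Z_j)\Big|\le\sum_j\|U_\rho(a_j-b_j)\|_2.\tag{9}$$

Take $f_j\in\mathcal D$ and $\delta>0$. Choose continuous functions $g_j$ of finitely many coordinates in $\mathcal J$, with $|g_j|\le1$ and $\|g_j-Q_{t_j}f_j\|_2\le\delta$. Apply (9) to $a_j=Q_{n,t_j}f_j$ and $b_j=g_j(G_n)$. By (7) and (8), the limit of the right side is at most $p\delta$. With (6), this gives
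$$\Big|\int\textstyle\bigotimes_jf_j\,dh_{p,\mathbf t,\mathbf R}-\mathbb E\prod_j(Q_{t_j}f_j)(W_j)\Big|\le2p\delta.$$
Since $\delta$ is arbitrary, $h=\Lambda(Q)$. ∎

### A.1.3. Proof of Theorem 2.5

A family generated by a continuous kernel satisfies (M1) by construction and (M2) by (F1). If the kernel is free of $\alpha$, the family is homogeneous, since entrywise powers preserve block-diagonal form.

Conversely, let $H$ be marginally recoverable, and take $\nu$ from Lemma A.2. By the Jankov–von Neumann theorem, a Borel map between Polish spaces has a universally measurable right inverse on its image (Kechris, 1995, Theorem 18.1). By Lemma A.3, $\nu$ is therefore the image under $\Lambda$ of a Borel probability measure on $\mathcal K(\Omega)^{T_0}$. Realize that measure as the law of a Borel function of $\alpha$.

Using (F2), we obtain kernels $Q_t\in\mathcal K([0,1]\times\Omega)$, $t\in T_0$, for which (1) holds on $\mathcal A$. By Lemma A.1 and (F1), it holds for all $\mathbf t\in T_0^p$ and all $\mathbf R$, including singular ones.

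Taking $p=2$ and $r=1$, so that $W_1=W_2$, gives
$$\|Q_tf-Q_{t'}f\|_2^2=c_f(t,t,1)+c_f(t',t',1)-2c_f(t,t',1).$$
By (M2), any sequence in $T_0$ that converges in $T$ is mapped to a Cauchy sequence of kernels. Hence $t\mapsto Q_t$ extends continuously to $T$. Take a jointly measurable version by (F2). Lemma A.1 and (F1) extend (1) to all parameters. Each $H_1(t)$ is carried by $\mathbb R$, so $Q(t,\alpha,w)$ is carried by $\mathbb R$ for almost every $(\alpha,w)$. Replace it by $\delta_0$ wherever it is not.

Finally, suppose that $H$ is homogeneous. Fix a triple in $\mathcal A$, and let $\ell(h)$ be the integral of $\bigotimes_jf_j$ under $h$ at that triple. The block-diagonal sum of two copies of the triple also lies in $\mathcal A$. Both $H$ and every $h\in\mathcal C$ factorize there, the latter by Lemma A.3. Thus $\int\ell^2d\nu=(\int\ell\,d\nu)^2$. Countably many such functions $\ell$ separate the points of $\mathcal X$, so $\nu$ is a point mass. The construction above can then be carried out without $\alpha$. ∎

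## A.2. Proofs for Proposition 2.6 and Theorem 2.7

Let $h_\beta$ be the orthonormal Hermite basis of $L^2(\Omega)$, indexed by finitely supported arrays $\beta=(\beta_{kl})$ of nonnegative integers. Write $\hat F_\beta$ for the coefficients of $F$, and put $w(\beta)=\sum_{k,l}k\beta_{kl}$. Mehler's formula, applied to each layer, gives
$$\mathbb EF(W_i)F'(W_j)=\sum_\beta\hat F_\beta\hat F'_\beta\,R_{ij}^{\,w(\beta)}.\tag{10}$$

### A.2.1. Proof of Proposition 2.6

Suppose that such a kernel exists. Take $t_1=t_2$ and standardize $Y_1,Y_2$. At $r=1$ they are almost surely equal and conditionally independent given $(\alpha,W_1)$. Hence $Y_j=F(\alpha,W_j)$ for some function $F$.

We have $\mathbb EY_1Y_2=r^k$ for all $r$. By (10), for almost every $\alpha$, the expansion of $F(\alpha,\cdot)$ contains only indices with $w(\beta)=k$. Without layers of order $k$, each such index has ordinary degree between $2$ and $k$. For $k=1$ this forces $F=0$, a contradiction.

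For $k\ge2$, we use the following tail bound. An element of a finite sum of chaoses with top order $s$ satisfies $\Pr(|F|>x)\ge\exp(-cx^{2/s})$ for some $c$ and all large $x$ (Janson, 1997, Theorem 6.12). Here $s\ge2$ for a set of $\alpha$ of positive measure. Thus $\mathbb Ee^{Y_1^2/4}=\infty$, although $Y_1$ is standard normal. ∎

### A.2.2. Proof of Theorem 2.7

*Sufficiency.* Generate $Y_j$ from $Z_j$ and an independent uniform variable $\varepsilon_j$. Suppose that $C$ separates $A$ from $B$. By the Gaussian Markov property, the conditional law of $(\mathbf Y_A,\mathbf Y_B)$ given $(Z_C,\varepsilon_C)$ is a product and depends only on $Z_C$. Now $\mathbf Y_C$ is a function of $(Z_C,\varepsilon_C)$, and $Z_C$ is a function of $\mathbf Y_C$. The same product is therefore the conditional law given $\mathbf Y_C$.

*Necessity.* Empty separators and Lemma A.1 show that $H$ is homogeneous. Take a generating kernel $Q_t(w)$ free of $\alpha$.

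Fix $s,t\in T$ and $f\in\mathcal D$, and put $F=Q_tf$. For $a,b,c>0$ with $a^2+b^2+c^2=1$, consider four nodes with parameters $(s,s,t,t)$. Let $\mathbf R$ be the Gram matrix of
$$\mathbf e_1,\qquad\mathbf e_2,\qquad a\mathbf e_1+b\mathbf e_2+c\mathbf e_3,\qquad a\mathbf e_1+b\mathbf e_2+c\mathbf e_4.$$
Then $\Theta_{34}=0$, so $Y_3$ and $Y_4$ are independent given $(Y_1,Y_2)$.

Let $\Gamma=\mathbb E[F(W_3)\mid W_1,W_2]$. Both $f(Y_3)$ and $f(Y_4)$ have conditional mean $\mathbb E[\Gamma\mid Y_1,Y_2]$ given $(Y_1,Y_2)$. In a layer of order $k$, the regression of node 3 on nodes 1 and 2 has variance $a^{2k}+b^{2k}$. Hence (10) and Mehler's formula give
$$\begin{aligned}
\sum_\beta\hat F_\beta^2\prod_{k,l}(a^2+b^2)^{k\beta_{kl}}
&=\mathbb Ef(Y_3)f(Y_4)=\big\|\mathbb E[\Gamma\mid Y_1,Y_2]\big\|_2^2\\
&\le\|\Gamma\|_2^2=\sum_\beta\hat F_\beta^2\prod_{k,l}(a^{2k}+b^{2k})^{\beta_{kl}}.
\end{aligned}$$
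But $a^{2k}+b^{2k}<(a^2+b^2)^k$ for $k\ge2$. It follows that $F$ uses only first-order layers and that equality holds throughout. In particular, $\Gamma$ is almost surely a function of $(Y_1,Y_2)$.

Let $\mathcal V_s$ be the closed subspace of those $g\in L^2(\Omega)$ for which $g(W_1)$ is almost surely a function of $Y_1$. The pairs $(W_1,Y_1)$ and $(W_2,Y_2)$ are independent. So for every $\psi\in L^2(\Omega)$, the function $w\mapsto\mathbb E[\Gamma(w,W_2)\psi(W_2)]$ lies in $\mathcal V_s$.

Expand $F=\sum_kI_k(x_k)$ in the first-order layers, and take $\psi=I_{k-1}(y)$ for a symmetric tensor $y$. By the Hermite addition formula, the function just described is
$$(k-1)!\,b^{k-1}\sum_{i\ge0}\binom{k-1+i}{i}a^i\,I_i\big(x_{k-1+i}(\cdot,y)\big),$$
where $x(\cdot,y)$ denotes contraction with $y$. For fixed $b$, this power series takes values in $\mathcal V_s$ for all $0<a<\sqrt{1-b^2}$. Each of its coefficients therefore lies in $\mathcal V_s$. The coefficient of $a$ gives $I_1(x_k(\cdot,y))\in\mathcal V_s$.

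Define the closed subspace
$$\mathcal U=\{u\in\ell^2: I_1(u)\in\mathcal V_s\text{ for every }s\in T\}.$$
Since $s$ was arbitrary, $x_k(\cdot,y)\in\mathcal U$ for all $y$. By symmetry, $x_k\in\mathcal U^{\otimes k}$.

Let $(u_l)_{l\le m}$ be an orthonormal basis of $\mathcal U$. We have shown that every $Q_tf$, and hence every $Q_t$, is almost surely a function of $(I_1(u_l))_{l\le m}$. Evaluated at $W_1,\dots,W_p$, these variables form $m$ independent first-order layers. This proves (i), and the definition of $\mathcal U$ gives (ii). ∎

## A.3. Proof of Theorem 4.1

We use Theorem 1(i) of Chen et al. (2015) in the following form. Let $X_1,\dots,X_p$ be jointly Gaussian finite-dimensional vectors, each standard, whose joint covariance is at most $\lambda\mathbf I$. Then $\mathbb E\prod_jF_j(X_j)\le\prod_j\|F_j\|_\lambda$ for measurable $F_j\ge0$.

The Schur product theorem gives
$$\lambda\mathbf I-\mathbf R^{\circ k}=(\lambda\mathbf I-\mathbf R)\circ\mathbf R^{\circ(k-1)}\succeq0.$$
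So the inequality applies to any finite collection of layers. By martingale convergence, it applies to bounded nonnegative functions of $W_1,\dots,W_p$.

Take a generating kernel free of $\alpha$ and put $F_j=Q_{t_j}f_j$ for bounded $f_j\ge0$. Since $\lambda\ge1$, Jensen's inequality gives $\|F_j\|_\lambda\le\|f_j(Y_j)\|_\lambda$. This proves (3) for bounded functions, and monotone convergence covers the rest.

For (4), apply (3) to $\exp\{u_j(f_j-\mathbb Ef_j(Y_j))\}$. By Hoeffding's lemma, the $j$-th factor on the right is at most $e^{\lambda u_j^2/2}$. ∎

## A.4. Proofs for Theorem 4.2

Put $\epsilon=\sqrt{\log p/n}$. Constants $C$ depend only on the quantities listed in the theorem. We take $C_1\ge1$, so that $d\epsilon^2\le1$.

The eigenvalues of $\mathbf R$ lie in $[K^{-2},K^2]$. Hence $|R_{jk}|\le1-K^{-2}$ for $j\ne k$, and each row of $\mathbf R$ has Euclidean norm at most $K^2$. We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms.

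### A.4.1. Lemma

**Lemma A.4.** *We can write $\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma=n^{-1}\sum_i\boldsymbol\Delta_i+\boldsymbol\Xi$, where the $\boldsymbol\Delta_i$ are independent copies of a centered matrix $\boldsymbol\Delta$ satisfying*
$$\|\mathbf u^\top\boldsymbol\Delta\mathbf v\|_{\psi_1}\le C\|\mathbf u\|_2\|\mathbf v\|_2\qquad\text{for all }\mathbf u,\mathbf v,$$
*and $\|\boldsymbol\Xi\|_\infty\le C\epsilon^2$ with probability at least $1-p^{-\eta}/2$.*

*Proof.* Put $\xi_j=\phi(Y_j)-\mathbf m_j$. For $j\ne k$, let $a_{jk}$, $b_{jk}$ and $M_{jk}$ be the gradients of $\Psi_2$ in its three arguments at $(\mathbf m_j,\mathbf m_k,\mathbf V_{jk})$. Define
$$\Delta_{jj}=\nabla\Psi_1(\mathbf m_j)^\top\xi_j,\qquad
\Delta_{jk}=a_{jk}^\top\xi_j+b_{jk}^\top\xi_k+\xi_j^\top M_{jk}\xi_k-\mathbb E\,\xi_j^\top M_{jk}\xi_k.$$
By Hoeffding's inequality, the sample averages of all $\xi_j$ and $\xi_j\xi_k^\top$ are within $C\epsilon$ of their means with the stated probability. The sample covariance differs from the average of $\xi_j\xi_k^\top$ by $O(\epsilon^2)$. Taylor's theorem on a fixed compact set now bounds $\boldsymbol\Xi$.

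Let $\mathbf u,\mathbf v$ be unit vectors. The diagonal contributes a bounded variable to $\mathbf u^\top\boldsymbol\Delta\mathbf v$. Since $q$ is fixed, we treat each coordinate of $\xi_j$, and each pair of coordinates, separately. By (4), every coordinate satisfies
$$\Big\|\sum_jz_j\xi_j\Big\|_{\psi_2}\le C\|\mathbf z\|_2\qquad(\mathbf z\in\mathbb R^p).\tag{11}$$

*Linear terms.* By Theorem 2.5 and (10), the entries of $\mathbf V_{jk}$ are at most $|R_{jk}|$ in absolute value. Since $\Psi_2(\mathbf m,\mathbf m',0)\equiv0$, it follows that $|a_{jk}|+|b_{jk}|\le C|R_{jk}|$. By Cauchy–Schwarz, $|\sum_{k\ne j}a_{jk}v_k|\le C$ for each $j$. Thus (11) bounds the contribution of the $a_{jk}$. The same argument applies to the $b_{jk}$.

*Quadratic terms.* Set $M_{jj}=0$, and let $M^0(\mathbf m,\mathbf m')$ be the gradient of $\Psi_2$ in $\mathbf V$ at $\mathbf V=0$. Then, for all $j,k$,
$$M_{jk}=M^0(\mathbf m_j,\mathbf m_k)+M'_{jk},\qquad|M'_{jk}|\le C|R_{jk}|.$$
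On $[-1,1]^{2q}$, each entry of $M^0$ agrees with a smooth periodic function. Its absolutely convergent Fourier series writes it as an inner product of a bounded $\ell^2$-valued function of $\mathbf m$ and one of $\mathbf m'$. Likewise, $M'_{jk}$ is the inner product of $\mathbf e_k$ with the $j$-th row of $M'$, which has bounded norm. Taking direct sums gives $M_{jk}=\langle x_j,y_k\rangle$ with $\|x_j\|_2,\|y_k\|_2\le C$.

Let $\xi_j$ and $\xi_k'$ denote the two chosen coordinates. The inequality $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$, together with (11) and Cauchy–Schwarz, gives
$$\Big\|\sum_{j,k}u_jv_kM_{jk}\xi_j\xi_k'\Big\|_{\psi_1}
\le C\sum_l\Big(\sum_ju_j^2x_{jl}^2\Big)^{1/2}\Big(\sum_kv_k^2y_{kl}^2\Big)^{1/2}\le C.$$
Centering changes only the constant. ∎

### A.4.2. Proof of Theorem 4.2

Let $\bar{\boldsymbol\Delta}=n^{-1}\sum_i\boldsymbol\Delta_i$. For unit vectors $\mathbf u,\mathbf v$ and $0<x\le n$, Bernstein's inequality gives
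$$\Pr\big(|\mathbf u^\top\bar{\boldsymbol\Delta}\mathbf v|>C\sqrt{x/n}\big)\le2e^{-x}.$$
The columns $\boldsymbol\theta_j$ of $\boldsymbol\Theta$ satisfy $\|\boldsymbol\theta_j\|_2\le K$ and $\|\boldsymbol\theta_j\|_1\le K\sqrt d$.

Apply the bound with $x=C\log p$ to all pairs among the $\mathbf e_j$ and $\boldsymbol\theta_j$. Apply it with $x=Cd\log p$ to $1/4$-nets of the unit spheres of all $d$-dimensional coordinate subspaces. These nets give at most $(9p)^{2d}$ pairs. Adding the contribution of $\boldsymbol\Xi$, we find that with probability at least $1-p^{-\eta}$,
$$\|\widehat{\boldsymbol\Sigma}\boldsymbol\Theta-\mathbf I\|_\infty\le C(\epsilon+\sqrt d\,\epsilon^2)\le\tau,\tag{12}$$
$$\|\boldsymbol\Theta(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\boldsymbol\Theta\|_\infty\le C(\epsilon+d\epsilon^2),\tag{13}$$
$$|\mathbf u^\top(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf v|\le C\sqrt d\,\epsilon\,\|\mathbf u\|_2\|\mathbf v\|_2\quad\text{for all $d$-sparse }\mathbf u,\mathbf v.\tag{14}$$
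The last inequality in (12) fixes $C_0$. We work on this event.

By (12), $\boldsymbol\theta_j$ is feasible in (2). Hence $\boldsymbol\delta=\tilde{\boldsymbol\theta}_j-\boldsymbol\theta_j$ satisfies $\|\widehat{\boldsymbol\Sigma}\boldsymbol\delta\|_\infty\le2\tau$. The inequality $\|\tilde{\boldsymbol\theta}_j\|_1\le\|\boldsymbol\theta_j\|_1$ gives $\|\boldsymbol\delta\|_1\le2\sqrt d\|\boldsymbol\delta\|_2$.

Split $\boldsymbol\delta$ into blocks of $d$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|\boldsymbol\delta\|_2+\|\boldsymbol\delta\|_1/\sqrt d\le3\|\boldsymbol\delta\|_2$. For $C_1$ large, (14) then gives
$$\boldsymbol\delta^\top\widehat{\boldsymbol\Sigma}\boldsymbol\delta\ge(K^{-1}-9C\sqrt d\,\epsilon)\|\boldsymbol\delta\|_2^2\ge\frac{\|\boldsymbol\delta\|_2^2}{2K}\ge\frac{\|\boldsymbol\delta\|_1^2}{8Kd}.$$
The left side is at most $2\tau\|\boldsymbol\delta\|_1$, so $\|\boldsymbol\delta\|_1\le16Kd\tau$.

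With $\mathbf D=\widetilde{\boldsymbol\Theta}-\boldsymbol\Theta$, expanding (2) yields
$$\widehat{\boldsymbol\Theta}-\boldsymbol\Theta=-\boldsymbol\Theta(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\boldsymbol\Theta-\mathbf D^\top(\widehat{\boldsymbol\Sigma}\boldsymbol\Theta-\mathbf I)-(\widehat{\boldsymbol\Sigma}\boldsymbol\Theta-\mathbf I)^\top\mathbf D-\mathbf D^\top\widehat{\boldsymbol\Sigma}\mathbf D.$$
The first term is bounded by (13). The other three together have entries at most $64Kd\tau^2$ in absolute value. This proves (5), and the thresholding statement follows. ∎

## A.5. Proof of Proposition 3.2

For the PLN family, absorb $\log S$ into $\mu$ and let $X\sim N(\mu,v)$. Put
$$u(\mu,v)=\Pr(Y=0)=\mathbb Ee^{-e^X},\qquad g(\mu,v)=\Pr(Y=1)=\mathbb Ee^{X-e^X}.$$
Then $u_\mu=-g$. The heat equation gives $u_v=-g_\mu/2$ and $g_v=g_{\mu\mu}/2$. Hence the Jacobian determinant of $(u,g)$ is $-g^2(\log g)_{\mu\mu}/2$.

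Let $\pi$ be the density proportional to $\exp\{x-e^x-(x-\mu)^2/(2v)\}$. Differentiation gives
$$(\log g)_{\mu\mu}=-v^{-1}+v^{-2}\mathrm{Var}_\pi(X).$$
For a density proportional to $e^{-V}$ with $V''>0$, one has $\mathrm{Var}(X)\le\mathbb E[1/V''(X)]$ (Brascamp & Lieb, 1976). Thus $\mathrm{Var}_\pi(X)\le\mathbb E_\pi(e^X+1/v)^{-1}<v$, and the Jacobian determinant is positive.

For each $v$, the function $u$ decreases strictly from $1$ to $0$ in $\mu$. Each level set of $u$ is therefore a smooth graph over $v\in(0,\infty)$. Along it, $g$ is strictly monotone because the Jacobian never vanishes. So $(\mu,v)\mapsto(u,g)$ is a diffeomorphism onto an open set.

Gaussian integration by parts gives
$$\frac{\partial}{\partial\sigma_{12}}\mathrm{Cov}\big(1\{Y_1=0\},1\{Y_2=0\}\big)=\mathbb E\big[e^{X_1-e^{X_1}}e^{X_2-e^{X_2}}\big]>0.$$
On $|r|<1$, the map from $(t_1,t_2,\sigma_{12})$ to $\mathbf m_1$, $\mathbf m_2$ and this covariance is thus also a diffeomorphism onto an open set. Multiply the relevant coordinates of the two inverse maps by smooth cutoffs that equal one on the images of the compact parameter sets. The results are $\Psi_1$ and $\Psi_2$.

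For the binary family, $\mathbf m_j$ is the standard normal distribution function at $\mu_j$. The derivative of $\mathbf V_{12}$ in $r$ is the bivariate normal density with correlation $r$ at $(\mu_1,\mu_2)$, which is positive. The same argument applies, with $\Psi_1\equiv1$. ∎
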